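# How Large Must the Weak Sadistic Conclusion Be? Exact Compensation Thresholds in Population Ethics

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak sadistic conclusion arises when one group is socially better than another, yet adding it to some population is worse than adding the other. This study asks how large such reversals must be. It requires that any reversal be undone by giving the better group at most $T_m$ units of well-being in total, where $m$ is the size of that group and $T_m$ is positive and nondecreasing. Well-being ranges over the real line, and orderings are required to satisfy anonymity, strong Pareto, Pigou-Dalton transfer, and avoidance of the weak repugnant conclusion. I show that the requirement can be met by an ordering with extended continuity and a critical level for every profile if and only if $\sum_m T_m/m^2=\infty$. If, in addition, every population of positive lives must be better than every population of negative lives, the exact condition is $\inf_m T_m/m>0$. If the first result is instead relaxed by dropping continuity, or by asking for just one critical level, any positive budget is enough. A zero budget fails as soon as one critical level exists, which corrects a possibility theorem of Sakamoto (2025).

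# 1. Introduction

An ordering that escapes Parfit's (1984) repugnant conclusion may still imply the *weak repugnant conclusion*: at some fixed level of well-being, a large enough population is better than any given happy population (see Greaves 2017). Critical-level generalized utilitarianism (Blackorby and Donaldson 1984) implies this conclusion. Average utilitarianism does not, but it has a different defect. Take three profiles of well-being,

$$u=(11),\qquad v=(2,2),\qquad s=(1).$$

On their own, $v$ is better than $s$. Once they are added to $u$, the ranking is reversed, because $(11,2,2)$ has mean 5 and $(11,1)$ has mean 6. Sakamoto (2025) calls such a reversal the *weak sadistic conclusion*. His Theorem 6 states that a continuous, efficient, and equitable ordering with a critical level must imply one of the two weak conclusions.

That theorem does not say how serious the reversal is. In the example, giving the members of $v$ three more units of well-being in total removes it. If 11 is replaced by $x>5$, the payment becomes $(x-5)/2$. Under average utilitarianism, therefore, no finite budget covers even a group of two. A planner who rejects the weak repugnant conclusion will want to know whether some other ordering makes every reversal cheap.

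This study answers that question. Let $T_m$ be the total well-being available for compensating a group of $m$ people, with $T_m$ positive and nondecreasing. Throughout, I impose anonymity, strong Pareto, Pigou-Dalton transfer, and avoidance of the weak repugnant conclusion. The table shows exactly when some ordering has all its reversals covered by the budget.

| Further axioms | Condition on the budget | Theorem |
|---|---|---|
| Extended continuity; some profile has a critical level | none | 2 |
| Every profile has a critical level | none | 2 |
| Extended continuity; every profile has a critical level | $\sum_m T_m/m^2=\infty$ | 3 |
| The preceding two, and priority for lives worth living | $\inf_m T_m/m>0$ | 4 |
| Extended continuity; avoidance of the original sadistic conclusion | no budget suffices | 5 |

There are three main contributions. The first is the threshold in the third row. Compensation per person can tend to zero, but only very slowly: a total of order $m/\log m$ is enough, while one of order $m/(\log m)^2$ is not. The second is the cost of going below a linear budget. Under the axioms of the third row, one person in arbitrary misery must then be better than some population of arbitrarily happy people. The third concerns the zero budget. Theorem 5 of Sakamoto (2025) asserts that, without continuity, an ordering with a critical level can avoid both weak conclusions. Theorem 1 below shows that this is false, and Theorem 2 shows that any positive budget repairs it.

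The closest earlier work is Sakamoto (2025), whose framework I use. His results, like those of Arrhenius (2000) and Blackorby et al. (2005), concern whether an axiom holds exactly. There are also quantitative studies of particular non-additive rules. Spears and Stefánsson (2024) calibrate variable-value views, and Tarsney and Thomas (2024) examine several rules in the presence of large background populations. In decision theory, Chambers and Echenique (2025) measure violations of independence and derive nearby exact representations. I know of no earlier determination of the smallest violations compatible with a list of population axioms.

The series $\sum_m T_m/m^2$ is familiar from another subject. De Bruijn and Erdős (1952) showed that its convergence allows an error term $T$ in Fekete's lemma on subadditive sequences, and Füredi and Ruzsa (2018) showed that their condition is necessary. The summation over doublings in Theorem 3 follows the idea of de Bruijn and Erdős, although neither result is used.

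Section 2 sets out the axioms, Section 3 contains the results and proofs, and Section 4 discusses their limits.

# 2. Basic Definitions and Axioms

Let $\mathbb N=\{1,2,\dots\}$. A *profile* is an element of $U=\bigcup_{n\in\mathbb N}\mathbb R^n$. The sets $U_{++}$ and $U_{--}$ contain the profiles whose entries are all positive and all negative, respectively. A profile $u$ has size $|u|$ and mean $\bar u$. I write $(u,v)$ for the concatenation of two profiles, $(x)$ for a one-person profile, and $u+t$ for the result of adding $t$ to every entry of $u$. The expression $k*a$ denotes $k$ copies of a number or profile $a$. For profiles of equal size, $u\geqq v$ means that $u_i\ge v_i$ for all $i$.

A *social welfare ordering* (SWO) is a complete and transitive relation $\succcurlyeq$ on $U$, with strict part $\succ$ and indifference $\sim$. I call the following four conditions the **basic axioms**.

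***Anonymity.*** Every profile is indifferent to each of its permutations.

***Strong Pareto.*** If $u\geqq v$ and $u\ne v$, then $u\succ v$.

***Pigou-Dalton Transfer.*** If $v_i-\varepsilon=u_i\ge u_j=v_j+\varepsilon$ for some $\varepsilon>0$, and $u$ and $v$ agree elsewhere, then $u\succcurlyeq v$.

***Avoidance of the Weak Repugnant Conclusion.*** $\forall c>0,\ \exists w\in U_{++},\ \forall m\in\mathbb N,\ w\succcurlyeq m*c$.

The next four axioms govern comparisons across population sizes and are standard (Blackorby et al. 2005).

***Extended Continuity.*** For every $u\in U$ and $m\in\mathbb N$, both $\{v\in\mathbb R^m: v\succcurlyeq u\}$ and $\{v\in\mathbb R^m: u\succcurlyeq v\}$ are closed.

***Weak Existence of Critical Levels.*** $\exists u\in U,\ \exists c\in\mathbb R,\ u\sim(u,c)$.

***Existence of Critical Levels.*** $\forall u\in U,\ \exists c\in\mathbb R,\ u\sim(u,c)$.

***Priority for Lives Worth Living.*** $\forall u\in U_{++},\ \forall v\in U_{--},\ u\succ v$.

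The axiom to be relaxed is due to Sakamoto (2025).

***Avoidance of the Weak Sadistic Conclusion.*** For all $u,v,s\in U$, if $v\succ s$, then $(u,v)\succcurlyeq(u,s)$.

A *budget* is a nondecreasing sequence $T=(T_m)_{m\in\mathbb N}$ of nonnegative real numbers. It is *positive* if $T_1>0$. A profile $v'$ is an *affordable improvement* of $v$ if $v'\geqq v$ and $\sum_i(v'_i-v_i)\le T_{|v|}$.

***$T$-Compensation.*** For all $u,v,s\in U$, if $v\succ s$, then $(u,v')\succcurlyeq(u,s)$ for some affordable improvement $v'$ of $v$.

For $T=0$, this is Avoidance of the Weak Sadistic Conclusion. The payment may be divided within the group in any way and may depend on $u$ and $s$. Only its total is bounded.

The last two axioms appear in Sakamoto's first impossibility theorem. They are used here only in Theorem 5.

***Avoidance of the Sadistic Conclusion.*** $\forall u\in U,\ \forall v\in U_{++},\ \forall s\in U_{--},\ (u,v)\succcurlyeq(u,s)$.

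***Monotonicity for the Addition of Zero Well-being.*** $\forall u\in U_{++},\ \exists v\geqq u,\ (v,0)\succcurlyeq u$.

# 3. Possibility and Impossibility Theorems

Write $v\trianglerighteq s$ if $(u,v)\succcurlyeq(u,s)$ for every $u\in U$. This relation is transitive.

Two facts about transfers will be used repeatedly. First, any group can be equalized by finitely many Pigou-Dalton transfers, each bringing one more member to the mean. Pigou-Dalton Transfer therefore gives

$$|v|*\bar v\succcurlyeq v\qquad\text{and}\qquad |v|*\bar v\trianglerighteq v. \tag{1}$$

Second, a symmetric convex function never increases under such a transfer, since the new profile is a convex combination of the old one and a permutation of it.

The first lemma shows that, under any budget, no enlargement of a group is weakly beneficial against every background. Its proof adapts the dilution argument of Sakamoto's Theorem 4.

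Lemma 1. *Suppose that an SWO satisfies the basic axioms and $T$-Compensation for some budget $T$.*

*(a) If $v\succ s$, then $v+T_{|v|}\trianglerighteq s$. If $m*y\succ s$ with $y\in\mathbb R$, then $m*(y+T_m/m)\trianglerighteq s$.*

*(b) There are no $a,b\in U$ with $(a,b)\trianglerighteq a$.*

Proof. (a) Every affordable improvement $v'$ of $v$ satisfies $v+T_{|v|}\geqq v'$, so the first claim follows from Strong Pareto. Every affordable improvement of $m*y$ has mean at most $y+T_m/m$, so the second follows from (1) and Strong Pareto.

(b) Suppose that $(a,b)\trianglerighteq a$. Fix $c>\max\{\bar b,0\}$, and choose $w$ with $w\succcurlyeq m*c$ for all $m$. Put $w'=w+T_{|w|}$.

For large $k$, the profile $z=(w'+1,\,k*b)$ has mean below $c$. By (1) and Strong Pareto, $w\succcurlyeq|z|*c\succ z$. Part (a) gives $w'\trianglerighteq z$. Hence

$$(a,w')\succcurlyeq(a,\,w'+1,\,k*b)\succcurlyeq(a,\,w'+1).$$

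The second comparison deletes the copies of $b$ one at a time, using $(a,b)\trianglerighteq a$ and Anonymity. The result contradicts Strong Pareto. ∎

*Theorem 1. No SWO satisfies the basic axioms, Weak Existence of Critical Levels, and Avoidance of the Weak Sadistic Conclusion.*

Proof. Let $u\sim(u,c)$. By Strong Pareto, $(u,c+1)\succ u$, and therefore $(u,c+1)\trianglerighteq u$. This contradicts Lemma 1(b) with $T=0$. ∎

These are exactly the axioms that Theorem 5 of Sakamoto (2025) asserts to be compatible. To see where the ordering proposed there fails, let $u_{(1)}\le u_{(2)}\le\cdots$ be the entries of $u$ in increasing order, continued by

$$u_{(i)}=\max u\quad\text{for } i>|u|.$$

Call this the *padded sequence* of $u$. Sakamoto's *extended leximin* compares padded sequences lexicographically. It gives $(1,3)\succ(1)$. However, $(1,5)$ is padded to $(1,5,5,\dots)$, so $(1,5)\succ(1,3,5)$. Adding a person at level 5 thus reverses the ranking.

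The next theorem shows that such reversals can be made arbitrarily cheap. The same is true of those forced by Sakamoto's Theorem 6.

*Theorem 2. Let $T$ be any positive budget.*

*(i) Some SWO satisfies the basic axioms, Existence of Critical Levels, and $T$-Compensation.*

*(ii) Some SWO satisfies the basic axioms, Extended Continuity, Weak Existence of Critical Levels, and $T$-Compensation.*

Proof. (i) Take extended leximin. On each $\mathbb R^n$ it is leximin, so it satisfies the first three basic axioms. The relations $(c)\sim m*c$ and $u\sim(u,\max u)$ give the fourth and Existence of Critical Levels.

Let $v\succ s$, $m=|v|$, and $z=\min s$. Then $\min v\ge z$, so every entry of $v'=v+T_m/m$ exceeds $z$. Suppose that $u$ has $j$ entries at or below $z$. The padded sequences of $(u,v')$ and $(u,s)$ agree in their first $j$ places. In the next place, the former exceeds $z$ and the latter equals $z$. Hence $(u,v')\succ(u,s)$.

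(ii) Put $\eta=T_1/2$ and $\ell(x)=1/(1+e^{-x})$. Define

$$D(u)=\sum_i\max\{-u_i,0\},\qquad P(u)=\prod_i\ell(u_i).$$

Let $Q(u)=P(u)$ if $|u|\ge2$, and let $Q(x)=\ell(x)\min\{1,e^{x+\eta}\}$ for one-person profiles. Rank profiles by $W=-D+\eta Q$, with higher values better.

On each $\mathbb R^n$, $W$ is symmetric, continuous, and strictly increasing. Pigou-Dalton Transfer holds because $D$ and $-\log P$ are symmetric and convex. For $c>0$, we have $(c)\succcurlyeq m*c$ for all $m$. At $x=-\eta-\log2$, we have $(x)\sim(x,0)$. Only $T$-Compensation remains.

Let $v\succ s$. Since $0<Q<1$, we have $D(v)<D(s)+\eta$. Spend up to $2\eta$ on raising negative entries of $v$ toward zero. This gives an affordable $v'$ with $D(v')=\max\{D(v)-2\eta,0\}$. For every $u\in U$,

$$W(u,v')-W(u,s)=D(s)-D(v')-\eta P(u)\,[P(s)-P(v')]. \tag{2}$$

If $D(s)\ge\eta$, then $D(s)-D(v')\ge\eta$, so (2) is nonnegative.

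If $D(s)<\eta$, then $D(v')=0$ and $Q(s)=P(s)$. It follows that

$$\eta P(v')\ge W(v)>W(s)=-D(s)+\eta P(s).$$

Thus $D(s)\ge\max\{0,\eta[P(s)-P(v')]\}$. Since $0<P(u)<1$, (2) is again nonnegative. ∎

The situation changes when Extended Continuity and Existence of Critical Levels are imposed together. The key quantity is the common level at which $k$ people are exactly as good as one given person.

Lemma 2. *Suppose that an SWO satisfies the basic axioms, Extended Continuity, Existence of Critical Levels, and $T$-Compensation. For each $x\in\mathbb R$ and $k\in\mathbb N$, there is a unique number $y_k(x)$ with $k*y_k(x)\sim(x)$, and it is increasing in $x$. Put $e_k=(1+T_{k+1})/k$.*

*(a) If $j\le k$, then $y_j(x)\le y_k(x)+T_k/k$.*

*(b) For all $x,x'$, there is a constant $C$ such that $|y_k(x')-y_k(x)|\le Ce_k$ for all $k$.*

*(c) For every $x$, there is a constant $C$ such that $y_{2k}(x)\le y_k(x)+Ce_k$ for all $k$.*

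*(d) Along any sequence of sizes $k$ with $e_k\to0$, we have $y_k(x)\to\infty$ for every $x$.*

Proof. Adding people at critical levels $k-1$ times gives a $k$-person profile indifferent to $(x)$. By Strong Pareto, the sets $\{y:k*y\succcurlyeq(x)\}$ and $\{y:(x)\succcurlyeq k*y\}$ are therefore nonempty. They are closed and cover $\mathbb R$, so they intersect. Strong Pareto gives uniqueness and monotonicity. Note that $y_1(x)=x$.

Put $p_k(x)=y_k(x)+T_k/k$. If $s\sim(x)$, apply Lemma 1(a) to $k*(y_k(x)+\varepsilon)\succ s$ and let $\varepsilon\downarrow0$. Extended Continuity gives

$$k*p_k(x)\trianglerighteq s\quad\text{whenever } s\sim(x). \tag{3}$$

(a) The case $j=k$ is immediate. Suppose that $j<k$ and $z=y_j(x)>p_k(x)$. By (3) and Strong Pareto, $k*z\trianglerighteq j*z$, contrary to Lemma 1(b).

(b) Fix $z\in\mathbb R$, and take $c$ above a critical level of $(z)$, so that $(z,c)\succ(z)$. By Extended Continuity, there is $\beta>z$ with $(z,c)\succ(\beta)$, and then $\alpha<z$ with $(\alpha,c)\succ(\beta)$. These numbers do not depend on $k$.

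Write $p=p_k(\alpha)$. By (3),

$$(k*p,\,c)\succcurlyeq(\alpha,c)\succ(\beta)\sim(k+1)*y_{k+1}(\beta).$$

By (1), the mean of the first profile is at least $y_{k+1}(\beta)$. Part (a) gives $p\ge\alpha$, so

$$y_{k+1}(\beta)\le p+\frac{c-p}{k+1}\le y_k(\alpha)+\frac{T_k}{k}+\frac{|c-\alpha|}{k+1}.$$

Part (a) also gives $y_k(\beta)\le y_{k+1}(\beta)+T_{k+1}/(k+1)$. Hence

$$y_k(\beta)-y_k(\alpha)\le(2+|c-\alpha|)\,e_k\quad\text{for all }k.$$

Every real number lies in such an open interval $(\alpha,\beta)$, so finitely many of them cover the segment between $x$ and $x'$. Since $y_k$ is increasing, adding the corresponding bounds proves (b).

(c) Let $x'=y_2(x)$ and $p=p_k(x')$. Two applications of (3) give

$$(2k)*p\succcurlyeq(k*p,\,x')\succcurlyeq(x',x')\sim(x).$$

Thus $y_{2k}(x)\le y_k(x')+e_k$, and (b) completes the argument.

(d) For any $x'$, parts (a) and (b) give $x'\le y_k(x')+e_k\le y_k(x)+(C+1)e_k$, with $C$ independent of $k$. Hence $\liminf y_k(x)\ge x'$ along the sequence, and $x'$ is arbitrary. ∎

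Parts (c) and (d) pull in opposite directions. If compensation per person vanishes, the equivalent level must rise without bound, yet each doubling of the population raises it by at most a constant multiple of $e_k$. This will give the necessary condition.

For sufficiency, two constructions are needed. The first combines Sakamoto's padding with geometric rank weights, as in Asheim and Zuber (2014). Call $f:\mathbb R\to(0,\infty)$ a *loss function* if it is convex and strictly decreasing and tends to zero at $+\infty$. Define

$$R_f(u)=\sum_{i=1}^{\infty}2^{-i}f(u_{(i)}).$$

Lemma 3. *Let $f$ be a loss function.*

*(a) On each $\mathbb R^n$, $R_f$ is symmetric, convex, continuous, and strictly decreasing in every entry.*

*(b) If $c\ge\max u$, then $R_f(u,c)=R_f(u)-2^{-|u|}[f(\max u)-f(c)]$.*

*(c) If all entries of $v$ and $s$ are at least $z$, then $|R_f(u,v)-R_f(u,s)|\le f(z)$. This also holds with $u$ omitted.*

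Proof. (a) On $\mathbb R^n$, rank $i<n$ has weight $2^{-i}$, and rank $n$ has weight $2^{-(n-1)}$. These weights are positive and nonincreasing. By the rearrangement inequality, $R_f(u)$ is the largest weighted sum of the numbers $f(u_i)$ over all assignments of the weights to individuals. All four properties follow.

(b) Only the terms with $i>|u|$ change, and their weights sum to $2^{-|u|}$.

(c) Both padded sequences begin with the entries of $u$ below $z$, if there are any. At every later place, both values of $f$ lie in $(0,f(z)]$. ∎

The second construction is where divergence of the series is used. It provides an additive loss that any group can reduce by a definite amount within its budget, however large the group is.

Lemma 4. *Let $T$ be a positive budget with $\sum_mT_m/m^2=\infty$. There are a loss function $h$ and a nondecreasing function $\rho$ on $(0,\infty)$, with $0<\rho(t)\le t/4$, that have the following property. Writing $H(v)=\sum_ih(v_i)$, every profile $v$ with $H(v)\ge t$ has an affordable improvement $v'$ with $H(v')=H(v)-\rho(t)$.*

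Proof. Put $\tau(z)=T_{\lceil z\rceil}$ for $z>0$. The divergence of the series implies that $\int_A^\infty\tau(z/j)z^{-2}\,dz=\infty$ for all $A>0$ and $j\in\mathbb N$. We can therefore choose $1=z_1<z_2<\cdots$, tending to infinity, such that

$$\int_{z_j}^{z_{j+1}}\tau(z/j)\,z^{-2}\,dz\ge1\quad\text{for all }j.$$

Define $S(z)=\inf_{j}\tau(\max\{z_j,z/j\})$. This function is nondecreasing and at least $T_1$.

If $z\in[z_j,z_{j+1}]$, then $z/i\ge z/j$ for $i\le j$, and $z_i\ge z/j$ for $i>j$. Thus $S(z)\ge\tau(z/j)$ on this interval, and

$$\int_1^\infty S(z)\,z^{-2}\,dz=\infty. \tag{4}$$

If $L>0$ and $j\ge L$, then $S(Lm)\le\max\{\tau(z_j),T_m\}$ for all $m$. Hence

$$M(L)=\sup_{m\in\mathbb N}\frac{S(Lm)}{T_m}$$

is finite, positive, and nondecreasing in $L$. Set $\rho(t)=\min\{t/4,\,1/M(4/t)\}$, which is positive and nondecreasing.

Next, for $r>0$, define

$$\xi(r)=\int_r^1S(1/q)\,dq.$$

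This function is strictly decreasing and convex. It tends to $+\infty$ as $r\downarrow0$ by (4), and to $-\infty$ as $r\to\infty$ because $S\ge T_1$. Its inverse $h$ is therefore defined on all of $\mathbb R$ and is a loss function.

Let $|v|=m$ and $H(v)\ge t$. Put $r_i=h(v_i)$ and $I=\{i:r_i\ge t/(2m)\}$. Then $\sum_{i\in I}r_i\ge t/2\ge2\rho(t)$. Choose numbers $\Delta_i\in[0,r_i/2]$, for $i\in I$, that sum to $\rho(t)$. Let $v'_i=\xi(r_i-\Delta_i)$ for $i\in I$, and leave the other entries unchanged.

Then $v'\geqq v$ and $H(v')=H(v)-\rho(t)$. Since $r_i-\Delta_i\ge t/(4m)$ for $i\in I$,

$$\sum_i(v'_i-v_i)=\sum_{i\in I}\int_{r_i-\Delta_i}^{r_i}S(1/q)\,dq\le\rho(t)\,S(4m/t)\le\rho(t)\,M(4/t)\,T_m\le T_m.$$

Thus $v'$ is affordable. ∎

The main result can now be proved.

*Theorem 3. Let $T$ be a positive budget. There exists an SWO satisfying the basic axioms, Extended Continuity, Existence of Critical Levels, and $T$-Compensation if and only if*

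$$\sum_{m=1}^\infty\frac{T_m}{m^2}=\infty.$$

Proof. *Necessity.* Suppose that such an SWO exists and the series converges. Since $T$ is nondecreasing,

$$\sum_{m=2^j}^{2^{j+1}-1}\frac{T_m}{m^2}\ge\frac{T_{2^j}}{2^{j+2}}\qquad\text{and}\qquad e_{2^j}\le\frac{1+T_{2^{j+1}}}{2^j}.$$

Hence $\sum_je_{2^j}<\infty$. By Lemma 2(c), the sequence $y_{2^j}(0)$ is bounded above. By Lemma 2(d), it tends to infinity. This is a contradiction.

*Sufficiency.* Take $h$, $H$, and $\rho$ from Lemma 4, and put

$$\theta(t)=\int_0^t\rho(q/2)\,dq,\qquad f=\theta\circ h,\qquad\eta=\tfrac12\rho(1/2).$$

The function $\theta$ is convex and strictly increasing, with $\theta(0)=0$, so $f$ is a loss function. Define

$$B(u)=\eta\tanh R_f(u),\qquad K(u)=H(u)+B(u),$$

and let $u\succcurlyeq v$ if and only if $K(u)\le K(v)$.

Both $H$ and $R_f$ are symmetric, continuous, and strictly decreasing, and neither increases under a Pigou-Dalton transfer. The same is therefore true of $K$. This gives the first three basic axioms and Extended Continuity. Moreover, $K(m*c)\ge h(c)>0$ for all $m$, whereas the value of $K$ at $(x)$ tends to zero as $x\to\infty$. Thus the weak repugnant conclusion is avoided.

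By Lemma 3(b), $K(u,c)>K(u)$ at $c=\max u$, while

$$\lim_{c\to\infty}K(u,c)=H(u)+\eta\tanh\!\big(R_f(u)-2^{-|u|}f(\max u)\big)<K(u).$$

By the intermediate value theorem, every $u$ has a critical level.

It remains to verify $T$-Compensation. Suppose that $H(v)\le t$ and $H(s)\le t$. The lowest entry $z$ of $(v,s)$ then has $f(z)\le\theta(t)$. The function $\tanh$ is 1-Lipschitz and maps $[0,\infty)$ into $[0,1)$. Lemma 3(c) therefore gives, with $u$ present or omitted,

$$|B(u,v)-B(u,s)|\le\eta\min\{1,\theta(t)\}\le\tfrac12\rho(t/2). \tag{5}$$

For $t\le1$, the last inequality follows from $\theta(t)\le\rho(t/2)$ and $\eta\le1/2$. For $t\ge1$, it follows from the definition of $\eta$.

Now let $v\succ s$. Put $t=\max\{H(v),H(s)\}$ and $\varepsilon=\rho(t/2)/2$. By (5) with $u$ omitted, $H(v)<H(s)+\varepsilon$. There is an affordable improvement $v'$ with

$$H(v')\le H(s)-\varepsilon.$$

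Indeed, if $H(v)\ge t/2$, Lemma 4 supplies one that reduces $H$ by $2\varepsilon$. Otherwise $H(s)=t$, and $v'=v$ works because $\varepsilon\le t/2$.

Since $H(v')\le t$, inequality (5) applies to $v'$ and $s$. For every $u\in U$,

$$K(u,v')-K(u,s)=H(v')-H(s)+B(u,v')-B(u,s)\le0.$$

Hence $(u,v')\succcurlyeq(u,s)$. ∎

The condition in Theorem 3 is unchanged when $T$ is multiplied by a positive constant, so it does not depend on the unit of well-being.

Budgets that meet it while falling below linear growth have a severe consequence. Under the axioms of Theorem 3, suppose that $\inf_mT_m/m=0$. Since each $T_m$ is positive, $T_m/m\to0$ along some sequence of sizes tending to infinity, and then $e_{m-1}\to0$ along it. Lemma 2(d) yields

$$\forall x,y\in\mathbb R,\quad (x)\succ k*y\ \text{ for infinitely many }k. \tag{6}$$

Here $x$ may be extreme misery and $y$ extreme happiness. Ruling this out moves the threshold to linear growth.

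*Theorem 4. Let $T$ be a positive budget. There exists an SWO satisfying the basic axioms, Extended Continuity, Existence of Critical Levels, Priority for Lives Worth Living, and $T$-Compensation if and only if $\inf_mT_m/m>0$.*

Proof. Necessity follows from (6) with $x=-1$ and $y=1$.

For sufficiency, let $\delta=\inf_mT_m/m$ and $f(x)=4^{-x/\delta}$. Let $u\succcurlyeq v$ if and only if $R_f(u)\le R_f(v)$.

Lemma 3(a) gives the first three basic axioms and Extended Continuity. By Lemma 3(b), $u\sim(u,\max u)$, so critical levels exist. In particular, $(c)\sim m*c$, so the weak repugnant conclusion is avoided. Priority for Lives Worth Living holds because $R_f<1$ on $U_{++}$ and $R_f>1$ on $U_{--}$.

Let $v\succ s$. Put $z=\min s$ and $z'=z+\delta/2$, so that $f(z)=2f(z')$. From

$$\tfrac12f(\min v)\le R_f(v)<R_f(s)\le f(z),$$

we obtain $\min v>z-\delta/2$. Every entry of the affordable improvement $v'=v+\delta$ therefore exceeds $z'$.

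Given $u$, let $a$ be the possibly empty list of its entries at or below $z'$, and put $j=|a|+1$. For $w\in\mathbb R^j$, write $F(w)=\sum_{i=1}^j2^{-i}f(w_{(i)})$. Since $(a,z)$ is a subprofile of $(u,s)$,

$$R_f(u,s)\ge F(a,z).$$

Since every entry of $(u,v')$ outside $a$ exceeds $z'$,

$$R_f(u,v')\le F(a,z')+2^{-j}f(z').$$

Each ordered entry of $(a,z)$ is at most the corresponding entry of $(a,z')$, and every weight in $F$ is at least $2^{-j}$. Hence

$$F(a,z)-F(a,z')\ge2^{-j}[f(z)-f(z')]=2^{-j}f(z').$$

The last three inequalities give $R_f(u,v')\le R_f(u,s)$. ∎

Thus, for any $\delta>0$, there is an ordering with all these properties whose reversals are all undone by paying $\delta$ to each member of the better group.

The final result identifies two axioms for which no budget is large enough.

*Theorem 5. Suppose that an SWO satisfies the basic axioms and either (i) Extended Continuity and Avoidance of the Sadistic Conclusion, or (ii) Monotonicity for the Addition of Zero Well-being. Then it violates $T$-Compensation for every budget $T$.*

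Proof. Suppose that $T$-Compensation holds.

(i) As in Sakamoto's Lemma 1, start from $(u,\varepsilon,\varepsilon)\succcurlyeq(u,-\varepsilon')$ for $\varepsilon,\varepsilon'>0$. Letting first $\varepsilon$ and then $\varepsilon'$ tend to zero gives $(0,0)\trianglerighteq(0)$, contrary to Lemma 1(b).

(ii) There is $x$ with $(x,0)\succcurlyeq(T_2+1)\succ(T_2)$. By Lemma 1(a), $(x+T_2,\,T_2)\trianglerighteq(T_2)$, again contrary to Lemma 1(b). ∎

In case (i), Lemma 1(b) is applied with $b=(0)$. Its proof then needs only one pair of $c>0$ and $w$ with $w\succcurlyeq m*c$ for all $m$, which ordinary avoidance of the repugnant conclusion supplies. Hence every ordering satisfying the axioms of Sakamoto's main possibility result, his Theorem 2, has weak sadistic reversals that exceed any budget.

# 4. Conclusion

For anonymous, strongly Paretian, Pigou-Dalton orderings with a critical level, avoiding the weak repugnant conclusion forces the weak sadistic conclusion. The size of the forced reversals depends on axioms that make no difference to this qualitative statement. With continuity and one critical level, they can be arbitrarily small. With continuity and critical levels everywhere, the budget must satisfy $\sum_mT_m/m^2=\infty$. With priority for lives worth living as well, it must grow at least linearly. Three issues remain.

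First, the orderings constructed here establish compatibility and are not offered as ethical recommendations. In Theorems 3 and 4, their critical levels are at least as high as the well-being of the best-off person. Theorem 5 shows that some reluctance to add people is unavoidable under any budget, but I have not characterized all the orderings that attain the thresholds.

Second, the necessity proofs use well-being that is unbounded above. The thresholds for a bounded range require a separate analysis.

Third, the payment goes only to the added group. Allowing payments to the existing population gives a weaker axiom. The possibility results above still hold for it, and it is open whether the thresholds fall.
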